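# The Price of Misspecification for Reinforcement Learning with Multinomial Logistic Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning when the transition kernel is within total variation distance $\epsilon$ of a *multinomial logistic* (MNL) model. For exact models, Cho et al. (2024) obtained regret $\tilde O(dH^2\sqrt K+\kappa^{-1}d^2H^2)$, where $d$ is the dimension, $H$ the horizon, $K$ the number of episodes and $\kappa$ a curvature constant that can be exponentially small. They left open whether realizability can be relaxed, and we determine how far it can. When $K$ is polynomial and $d$ is at least polylogarithmic, the unavoidable regret per episode due to misspecification is, up to logarithmic factors,
$$\min\Big\{H,\ \ \min\{H^2,\,H^{3/2}\kappa^{-1/2}\}\cdot\big(\sqrt d\,\epsilon+\kappa^{-1}d\,\epsilon^2\big)\Big\}.$$
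Thus $\kappa$ enters the term that is linear in $K$, and learning breaks down at $\epsilon\approx\sqrt{\kappa/(dH)}$. The lower bound holds for every algorithm. It is matched by an algorithm, not computationally efficient, that does not know $\epsilon$ and retains the regret bound above when $\epsilon=0$. We also show that the two sharpest algorithms of Cho et al. fail already at $\epsilon=4\kappa$, however much their confidence radii are enlarged.

## 1 Introduction

Function approximation lets a *reinforcement learning* (RL) agent act well in a *Markov decision process* (MDP) that is too large to explore state by state. Much of the theory concerns linear models (Jin et al., 2020). Hwang and Oh (2023) proposed to model transitions by an MNL function of known features, which gives a probability distribution for every parameter value. Their regret bound is proportional to $\kappa^{-1}$, which can be exponential in the norm of the parameter. Cho et al. (2024) and Li et al. (2024) improved the bound to
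$$\tilde O\big(dH^2\sqrt K+\kappa^{-1}d^2H^2\big),\tag{1}$$
in which $\kappa$ affects only a transient cost.

These guarantees require the kernel to be exactly MNL. Cho et al. identify this as the limitation of their work and hope that it can be relaxed. For linear MDPs it can: an error of $\epsilon$ in total variation adds only $\tilde O(dH^2\epsilon)$ regret per episode (Jin et al., 2020). This suggests a first question.

*Does $\kappa$ remain a transient cost when the MNL model is slightly wrong?*

It does not. We construct MDPs in which an exponentially small model error makes every algorithm lose a constant fraction of the horizon per episode, for exponentially many episodes. One might expect this to begin at $\epsilon\approx\kappa$, where the error is as large as the smallest probabilities in the model. The algorithms behind (1) in Cho et al. do fail there, which leads to a second question.

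*How much error can the best algorithm tolerate, and what does a smaller error cost?*

Our answers are stated in terms of
$$\Gamma:=\min\{H^2,\,H^{3/2}\kappa^{-1/2}\},\qquad \Psi(\zeta):=\min\{H,\ \Gamma(\zeta+\zeta^2/\kappa)\}.$$

- We prove a regret lower bound of $\tilde\Omega(K\Psi(\sqrt d\,\epsilon))$. It holds with a fixed initial state, a time-homogeneous kernel and two reachable states per action (Theorem 1).
- We give an algorithm, `TE-MNL`, whose regret is (1) plus $\tilde O(K\Psi(\sqrt d\,\epsilon))$. It needs no knowledge of $\epsilon$ and allows any number of reachable states (Theorem 2). The price of misspecification is therefore tight in $d$, $H$, $\kappa$ and $\epsilon$ simultaneously.
- We show that `ORRL-MNL` and `UCRL-MNL+` of Cho et al. incur regret $\tilde\Omega(K)$ at $\epsilon=4\kappa$ for every nondecreasing sequence of radii (Theorem 3). On the same instance, `TE-MNL` pays only $\tilde O(\kappa)$ per episode for the error.

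Appendix A reviews related work and credits the ideas that we borrow.

## 2 Problem Setting

An episodic MDP has finite state and action sets $\mathcal S,\mathcal A$, horizon $H$, kernels $P_1,\dots,P_H$ and rewards $r(s,a)\in[0,1]$. In episode $k$ the agent sees an initial state $s_1^k$, which may depend on the past, and executes a policy $\pi^k$. Let $V^\pi(s)$ be the expected return of $\pi$ from $s$, and let $V^*=\max_\pi V^\pi$. The regret is
$$\mathrm{Regret}(K):=\sum_{k=1}^K\big(V^*-V^{\pi^k}\big)(s_1^k).$$
We write $\mathrm{TV}$ for half the $\ell_1$ distance, $\mathrm{Ent}$ for Shannon entropy and $\mu(z)=1/(1+e^{-z})$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in $K$, $H$ and $1/\kappa$.

### 2.1 Misspecified MNL-MDPs

Each pair $(s,a)$ comes with a known set $\mathcal S_{s,a}$ of reachable states and known features $\varphi(s,a,s')\in\mathbb R^d$. For $s'\in\mathcal S_{s,a}$, put
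$$P_\theta(s'\mid s,a):=\frac{\exp(\varphi(s,a,s')^\top\theta)}{\sum_{\tilde s\in\mathcal S_{s,a}}\exp(\varphi(s,a,\tilde s)^\top\theta)}.$$

**Assumption 1 ($\epsilon$-misspecified MNL-MDP).** Each $P_h(\cdot\mid s,a)$ is supported within $\mathcal S_{s,a}$. There are $\theta_1^*,\dots,\theta_H^*$ such that $\mathrm{TV}\big(P_h(\cdot\mid s,a),P_{\theta_h^*}(\cdot\mid s,a)\big)\le\epsilon$ for all $h,s,a$.

### 2.2 Assumptions

**Assumption 2 (Boundedness).** All features have norm at most $L_\varphi$, and every $\theta_h^*$ lies in the Euclidean ball $\mathcal B$ of radius $L_\theta$ about the origin.

**Assumption 3 (Known reward).** The agent is given $r$.

**Assumption 4 (Curvature).** For some $\kappa\in(0,1/4]$, we have $P_\theta(s'\mid s,a)P_\theta(\tilde s\mid s,a)\ge\kappa$ for all $\theta\in\mathcal B$, all $(s,a)$ and all distinct $s',\tilde s\in\mathcal S_{s,a}$.

**Discussion of assumptions.** With $\epsilon=0$ these are the assumptions of Cho et al. Total variation is the metric used by Jin et al. (2020), and it ensures that the model predicts the value of every policy to within $H^2\epsilon$. Our upper bound uses Assumption 4 only through its consequence
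$$P_\theta(s'\mid s,a)\ge\kappa\qquad\text{for all }\theta\in\mathcal B,\ s'\in\mathcal S_{s,a}.\tag{2}$$

## 3 Lower Bound for Misspecified MNL-MDPs

### 3.1 Hard instance

Let $\kappa\le1/10$ and $H\ge2$. Define $L>0$ by $\mu(L)\mu(-L)=\kappa$, and put $\kappa_0=e^{-L}$. Then
$$2\le L\le\log(1/\kappa),\qquad \kappa\le\kappa_0\le1.3\,\kappa.$$
Let $m=\lfloor H/2\rfloor$ and $N=KH$, and set
$$\zeta:=\frac{\epsilon\sqrt{d-1}}{4\log(1/\kappa)\sqrt{\log(KH)}},\qquad x:=\min\Big\{\frac{\zeta}{\kappa_0},\ \kappa_0^{-1/2}-1\Big\},\tag{3}$$
$$b:=\log(1+x)\le L/2,\qquad \alpha:=L-b,\qquad p:=\mu(-\alpha),\qquad q:=\mu(b-\alpha).$$

**Dynamics and rewards.** The actions are $1,\dots,N$. A state $(h,j)$ records the stage $h\le m+1$ and the number $j$ of successes so far, and every episode starts at $(1,0)$. For $h\le m$ the reward is zero, and the next state is $(h+1,j+1)$ on a success or $(h+1,j)$ on a failure. In instance $i\in[N]$, action $i$ succeeds with probability $q$ and every other action succeeds with probability $p$.

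Each state $(m+1,j)$ is absorbing and pays, per step,
$$g(j):=\min\Big\{1,\max\Big\{0,\ \frac12+\frac{j-mp}{8\sigma}\Big\}\Big\},\qquad\sigma:=\sqrt{1+mp}.$$

**Features.** Take unit vectors $u_1,\dots,u_N\in\mathbb R^{d-1}$ with $|u_a^\top u_i|\le\gamma:=2\sqrt{\log N/(d-1)}$ for $a\ne i$. A success under action $a$ has the feature $\varphi_a$ below, and all other transitions have feature zero. Instance $i$ is approximated at every stage by $\theta^{(i)}$:
$$\varphi_a:=\big(\sqrt{\alpha/L},\ \sqrt{b/L}\,u_a\big),\qquad\theta^{(i)}:=\big(-\sqrt{\alpha L},\ \sqrt{bL}\,u_i\big).$$

### 3.2 Regret lower bound

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\epsilon\in(0,1]$, $\kappa\le1/10$, $H\ge2$ and $d\ge1+\log^2(1/\kappa)\log(KH)$. The instances above satisfy Assumptions 1–4 with $L_\varphi=1$ and $L_\theta=L$. Every algorithm, even one that knows $\epsilon$, has*
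$$\mathbb E\,\mathrm{Regret}(K)\ge c\,K\,\Psi(\zeta)$$
*on at least one of them, where $\zeta$ is given by (3).*

**Discussion of Theorem 1.** The loss is $\Omega(H)$ per episode as soon as $\zeta\ge\sqrt{\kappa/H}$. This rules out every bound of the form
$$\mathrm{poly}(d,H,\kappa^{-1})\sqrt K+\mathrm{poly}\big(d,H,\log\kappa^{-1},\log K\big)\,\epsilon K,$$
which is the form that the linear theory suggests. To see this, take $H=2$, let $K$ be a large power of $1/\kappa$, let $d$ be polylogarithmic, and let $\epsilon=\tilde\Theta(\sqrt\kappa)$.

Measuring the error in Kullback–Leibler divergence does not restore robustness. In our instances the likelihood ratios between truth and model lie in $[1/e,e]$, so by Lemma 10 this divergence is at most $4\epsilon$.

**Proof Sketch of Theorem 1.** The model assigns logit $-\alpha+b\,u_a^\top u_i$ to action $a$. Rounding every $a\ne i$ to probability $p$ erases all information about $i$, at an error of about $pb\gamma$. The good action can therefore be hidden when $p\approx\sqrt d\,\epsilon$. The norm budget $\alpha+b=L$ lets it succeed with probability $q\approx p^2/\kappa$, which produces the quadratic term. Counting successes over $m$ stages produces $\Gamma$. The full proof is in Appendix B.

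## 4 Algorithm Attaining the Optimal Price

### 4.1 Algorithm: `TE-MNL`

Put $\Lambda=1+\log(1/\kappa)$, $\iota=\log(K+2)$ and $J=\lceil\log_2K\rceil$. Let $\Theta\subset\mathcal B$ be an $L_\theta/(K\Lambda)$-net of $\mathcal B$ with at most $(3K\Lambda)^d$ points, and let $\beta=\log(3KH^2|\Theta|(J+1))$. The algorithm works with the tolerances $\tau_\ell=2^{-\ell}$ for $0\le\ell\le J$.

**Robust transition core estimation.** For a pair $z=(s,a)$ and $\theta,\theta'\in\Theta$, define
$$D_z(\theta,\theta'):=\mathrm{TV}\big(P_\theta(\cdot\mid z),P_{\theta'}(\cdot\mid z)\big),\qquad\chi(s'):=\mathrm{sign}\big(P_\theta(s'\mid z)-P_{\theta'}(s'\mid z)\big).$$
An observed transition from $z$ to $s'$ gives $\theta$ the following score against $\theta'$:
$$\psi^\ell(\theta,\theta';z,s'):=\big(D_z(\theta,\theta')-2\tau_\ell\big)_+\Big(\chi(s')-\tfrac12\big(\mathbb E_{P_\theta(\cdot\mid z)}\chi+\mathbb E_{P_{\theta'}(\cdot\mid z)}\chi\big)\Big).$$
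The first factor discards observations at which the two candidates differ by an amount that model error could explain. With $z_h^j=(s_h^j,a_h^j)$, set
$$T^\ell_{k,h}(\theta,\theta'):=\sum_{j<k}\psi^\ell(\theta,\theta';z_h^j,s_{h+1}^j),$$
$$\mathcal C^\ell_{k,h}:=\Big\{\theta\in\Theta:\max_{\theta'\in\Theta}T^\ell_{k,h}(\theta',\theta)\le\beta\Big\},\qquad\mathcal C_k^\ell:=\prod_{h=1}^H\mathcal C^\ell_{k,h}.$$

**Policy elimination.** Define
$$F(t):=y+34y^2/\kappa\quad\text{with }y=17\Lambda\sqrt{d\iota}\;t,\qquad\Delta_\ell:=\Gamma F(2\tau_\ell).$$
For $\boldsymbol\theta=(\theta_1,\dots,\theta_H)$, let $V_{\boldsymbol\theta}^\pi$ be the value of $\pi$ under the kernels $P_{\theta_h}$.

> **Algorithm 1: `TE-MNL` (Test and Eliminate for MNL-MDPs).** In each episode $k$:
> 1. Observe $s_1^k$, and let $\Pi_0$ be the set of deterministic Markov policies.
> 2. For $\ell=0,\dots,J$:
>    - If $\mathcal C_k^\ell$ is empty, choose any $\pi^k\in\Pi_\ell$ and go to step 4.
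>    - Let $\overline V(\pi)$ and $\underline V(\pi)$ be the maximum and minimum of $V^\pi_{\boldsymbol\theta}(s_1^k)$ over $\boldsymbol\theta\in\mathcal C_k^\ell$.
>    - If some $\pi\in\Pi_\ell$ has $\overline V(\pi)-\underline V(\pi)>4\Delta_\ell$, set $\pi^k=\pi$ and go to step 4. We then say that the episode *explores at level $\ell$*.
>    - Otherwise set $\Pi_{\ell+1}=\{\pi\in\Pi_\ell:\overline V(\pi)\ge\max_{\pi'\in\Pi_\ell}\underline V(\pi')\}$.
> 3. Choose any $\pi^k\in\Pi_{J+1}$.
> 4. Execute $\pi^k$ and update all scores.

**Remark 1.** A level with $\tau_\ell<\epsilon$ may reject $\theta_h^*$. This does no harm, because such a level only chooses among policies that the coarser levels have already certified.

### 4.2 Regret bound of `TE-MNL`

**Theorem 2.** *Under Assumptions 1–4, for every $\epsilon\in[0,1]$, `TE-MNL` satisfies*
$$\mathbb E\,\mathrm{Regret}(K)=\tilde O\Big(dH^2\sqrt K+\kappa^{-1}d^2H^2+K\,\Psi(\sqrt d\,\epsilon)\Big).$$

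**Corollary 1.** *Suppose that the conditions of Theorem 1 hold and $K\ge d^2H^2/(\kappa\epsilon^2)$. Then the minimax expected regret under Assumptions 1–4, with $L_\varphi=1$ and $L_\theta=L$, is $\tilde\Theta(K\Psi(\sqrt d\,\epsilon))$.*

*Proof.* Since $\Psi(\sqrt d\,\epsilon)\ge H\epsilon$, the last term in Theorem 2 dominates. The lower bound follows from Theorem 1, because $\Psi(t/a)\ge\Psi(t)/a^2$ for $a\ge1$. ∎

**Discussion of Theorem 2.** Up to logarithmic factors, the optimal regret per episode has four regimes.

| Curvature | Model error | Regret per episode |
|---|---|---|
| $\kappa\le1/H$ | $\sqrt d\,\epsilon\le\kappa$ | $\sqrt d\,H^2\epsilon$ |
| $\kappa\le1/H$ | $\kappa\le\sqrt d\,\epsilon\le\sqrt{\kappa/H}$ | $\kappa^{-1}dH^2\epsilon^2$ |
| $\kappa\ge1/H$ | $\sqrt d\,\epsilon\le\sqrt{\kappa/H}$ | $\kappa^{-1/2}\sqrt d\,H^{3/2}\epsilon$ |
| any | $\sqrt d\,\epsilon\ge\sqrt{\kappa/H}$ | $H$ |

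Throughout the second regime the cost is quadratic in the error. Learning remains possible there even when the error is far larger than the smallest probabilities of the model.

**Proof Sketch of Theorem 2.** The tests ensure that every surviving parameter predicts past transitions to within about $\tau_\ell$. We split its error at a new pair into two parts. States whose logits are overestimated by at most one are handled by a linear argument, which gives $\sqrt d\,\tau_\ell$.

The remaining states have probability at most about $\sqrt d\,\tau_\ell$ under $\theta_h^*$, but the candidate may give them much more. We show that whenever it repeatedly gives them more than $d\tau_\ell^2/\kappa$, a certain convex hull of feature averages moves a fixed amount toward the origin. This can happen only $O(\Lambda^2)$ times. The argument uses the fact that Assumption 4 holds on the whole ball. The full proof is in Appendix C.

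## 5 Tolerance of Existing Algorithms

The usual remedy for misspecification is to enlarge the confidence radius. We show that this does not suffice for the two algorithms of Cho et al. whose leading term is free of $\kappa$. Their inputs are a regularizer $\lambda$, a step size $\eta$ and radii $\beta_k$. `ORRL-MNL` also draws $M$ Gaussian vectors with scale $H\beta_k$. For `UCRL-MNL+` we put $M=1$.

**Theorem 3.** *Let $\kappa\le1/10$, let $L$ be as in Section 3.1, and let $\lambda,\eta>0$. Let $K>4(\lambda+\eta)e^{L/\eta}/\kappa$ be a multiple of four. There is an MDP satisfying Assumptions 1–4 with $d=1$, $H=2$ and $\epsilon=4\kappa$ that has the following property. For all deterministic radii $0\le\beta_1\le\dots\le\beta_K$, some fixed sequence of initial states makes both `ORRL-MNL` and `UCRL-MNL+` incur*
$$\mathbb E\,\mathrm{Regret}(K)=\Omega\big(K/\log(KM/\kappa)\big).$$

**Discussion of Theorem 3.** Cho et al. take $\eta\ge L$ and $\lambda$ polynomial in $L$, so the condition on $K$ is only $K=\tilde\Omega(1/\kappa)$. On the same MDP, Theorem 2 gives regret $\tilde O(\sqrt K+\kappa^{-1}+\kappa K)$. A small radius makes these algorithms trust an estimate fitted to a rare event. A large radius keeps their second-order bonus from decaying. The proof is in Appendix D.

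## 6 Conclusions

Realizability in MNL-MDPs can be relaxed up to an error of order $\sqrt{\kappa/(dH)}$ and, in high dimension, no further. Below that level we determined the cost of the error up to logarithmic factors. The curvature constant, which is a transient cost for exact models, governs the linear term of the regret for approximate ones.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. COLT, 2024.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz, C. Szepesvári. Eluder dimension: localise it! NeurIPS, 2025.
- P. Boudart, P. Gaillard, A. Rudi. Minimax optimal variance-aware regret bounds for multinomial logistic MDPs. arXiv:2605.19768, 2026.
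- W. Cho, T. Hwang, J. Lee, M. Oh. Randomized exploration for reinforcement learning with multinomial logistic function approximation. NeurIPS, 2024.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, 2001.
- S. Dong, T. Ma, B. Van Roy. On the performance of Thompson sampling on logistic bandits. COLT, 2019.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
- D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
- E. Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. SIAM J. Control, 1966.
- T. Hwang, M. Oh. Model-based reinforcement learning with multinomial logistic function approximation. AAAI, 2023.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
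- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- J. Lee, M. Oh. Nearly minimax optimal regret for multinomial logistic bandit. NeurIPS, 2024.
- L.-F. Li, Y.-J. Zhang, P. Zhao, Z.-H. Zhou. Provably efficient reinforcement learning with multinomial logit function approximation. NeurIPS, 2024.
- J. Park, J. Kwon, D. Lee. Infinite-horizon reinforcement learning with multinomial logistic function approximation. arXiv:2406.13633, 2024.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- K. Takemura et al. A parameter-free algorithm for misspecified linear contextual bandits. AISTATS, 2021.
- B. Van Roy, S. Dong. Comments on the Du-Kakade-Wang-Yang lower bounds. arXiv, 2019.

## A Related Work

**RL with MNL function approximation.** Besides the works in Section 1, Park et al. (2024) proved a lower bound of $\Omega(dH^{3/2}\sqrt K)$, and Boudart et al. (2026) obtained variance-aware upper and lower bounds. All assume an exact model. We know of no earlier regret bound for MNL-MDPs without that assumption.

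**Misspecified linear models.** Du et al. (2020), Van Roy and Dong (2019) and Lattimore et al. (2020) used nearly orthogonal features to show that an error $\epsilon$ is amplified by about $\sqrt d$. The last paper also gives a matching upper bound. Our instance adapts their construction, and the term $\sqrt d\,\epsilon$ is the analogue of their result. The quadratic term, the threshold and their dependence on the horizon are the new features.

Lattimore et al. also observe that optimism with an unmodified radius can fail under changing contexts, and the first case in the proof of Theorem 3 follows that idea. Foster et al. (2020) and Takemura et al. (2021) adapt to unknown $\epsilon$ in linear contextual bandits. Our nested levels follow the latter paper and Auer (2002).

**Logistic models.** Dong et al. (2019) hide one good action in a realizable logistic bandit. Bakhtiari et al. (2025) prove an exponential lower bound on the logistic eluder dimension, governed by the curvature at half the norm bound. Our features, which combine a common coordinate with a nearly orthogonal part, are in the same spirit. Neither paper treats an error in the mean model.

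**Proof techniques.** Our score is a weighted Scheffé test (Devroye and Lugosi, 2001), filtered as in the disagreement-based regression of Amortila et al. (2024). We use the centralized features of Lee and Oh (2024) and Cho et al. (2024), the descent step of Gilbert (1966), and the sorting argument of Russo and Van Roy (2013).

## B Detailed Analysis for the Lower Bound (Theorem 1)

### B.1 Validity of the instances

**Lemma 1.** *The vectors $u_a$ exist, and every instance satisfies Assumptions 1–4.*

*Proof.* Draw the $u_a$ independently and uniformly from $\{\pm(d-1)^{-1/2}\}^{d-1}$. By Hoeffding's inequality, a given pair violates $|u_a^\top u_i|\le\gamma$ with probability at most $2N^{-2}$. There are fewer than $N^2/2$ pairs, so a valid choice exists.

We have $\|\varphi_a\|=1$ and $\|\theta^{(i)}\|=L$. Every logit of a parameter in $\mathcal B$ thus lies in $[-L,L]$, which gives Assumption 4.

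The model is exact at action $i$ and at the absorbing states. At $a\ne i$ its logit is $-\alpha+t$, where $|t|\le b\gamma\le L\gamma/2\le1$ by the condition on $d$. Since $\log\mu$ is 1-Lipschitz, the error is at most
$$p(e^{|t|}-1)\le2pb\gamma\le2\gamma\kappa_0(1+x)b.$$
Now $(1+x)b=b+xb\le x+xL/2\le xL$. Hence the error is at most $2\gamma L\kappa_0x\le2\gamma L\zeta\le\epsilon$. ∎

### B.2 Value of the hidden action

Let $G(t)=\mathbb E\,g(\mathrm{Bin}(m,t))$.

**Lemma 2.** *For an absolute constant $c'>0$, we have $G(q)-G(p)\ge c'\,\Psi(\zeta)/H$.*

*Proof.* We have $G'(t)=m\,\mathbb E[g(Y+1)-g(Y)]\ge0$, where $Y\sim\mathrm{Bin}(m-1,t)$. Suppose $p\le t\le\min\{q,p+\sigma/m\}$. Then $|\mathbb EY-mp|\le\sigma$ and $\mathrm{Var}\,Y\le mp+\sigma\le2\sigma^2$.

By Chebyshev's inequality, with probability at least $1/2$ both $Y$ and $Y+1$ are within $4\sigma$ of $mp$. On that interval $g$ has slope $1/(8\sigma)$. So $G'(t)\ge m/(16\sigma)$, and
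$$G(q)-G(p)\ge\frac1{16}\min\Big\{1,\frac{m(q-p)}{\sqrt{1+mp}}\Big\}.\tag{4}$$

Put $\rho=e^{-\alpha}=\kappa_0(1+x)$. Then $p\le\rho$ and $\rho(1+x)\le1$, so
$$q-p=\frac{\rho x}{(1+\rho)(1+\rho(1+x))}\ge\frac{\rho x}4.$$
We claim that
$$\frac{m\rho x}{\sqrt{1+m\rho}}\ge\frac1{\sqrt2}\min\Big\{1,\frac{m\rho x}{\sqrt{1+m\kappa_0}}\Big\}.\tag{5}$$
If $x\le1$ or $m\rho\le1$, this follows from $1+m\rho\le2(1+m\kappa_0)$. Otherwise the left side is at least $x\sqrt{m\rho/2}\ge1/\sqrt2$.

Since $m\ge H/3$ and $\kappa_0\le1.3\kappa$, we have $m/\sqrt{1+m\kappa_0}=\Omega(\Gamma/H)$, and $\Gamma/H\ge1$. There are two cases in (3):

- If $x=\zeta/\kappa_0$, then $\rho x=\zeta+\zeta^2/\kappa_0\ge\frac12(\zeta+\zeta^2/\kappa)$.
- If $x=\kappa_0^{-1/2}-1$, then $\rho x=1-\sqrt{\kappa_0}\ge\frac12$.

In either case, (4) and (5) give the lemma. ∎

### B.3 Proof of Theorem 1

Draw $i$ uniformly from $[N]$. Generate transitions from independent uniform variables $U_{k,h}\in[0,1]$, declaring a success when $U_{k,h}$ is at most the success probability of the chosen action. For $t\in\{p,q\}$, define
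$$R_k(t):=(H-m)\,g\big(\#\{h\le m:U_{k,h}\le t\}\big).$$
Because $g$ is nondecreasing, the agent's return $R_k$ never exceeds $R_k(q)$. Always playing $i$ earns exactly $R_k(q)$.

Fix the $U_{k,h}$ and the agent's random seed. Consider the run in which every action succeeds with probability $p$. It does not depend on $i$, and it uses at most $Km\le N/2$ distinct actions at stages $h\le m$. With probability at least $1/2$, the index $i$ is not among them. In that case the run on instance $i$ is identical, and $R_k=R_k(p)$ for all $k$. Therefore
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac12\sum_k\mathbb E[R_k(q)-R_k(p)]\ge\frac{KH}4\big(G(q)-G(p)\big).$$
Some fixed $i$ attains at least this average, and Lemma 2 completes the proof. ∎

## C Detailed Regret Analysis for `TE-MNL` (Theorem 2)

Rescale the features so that $L_\theta=1$, and write $\Lambda_0=\log(1/\kappa)=\Lambda-1$. By (2), each $\mathcal S_{s,a}$ has at most $1/\kappa$ elements. Also, for $s',\tilde s\in\mathcal S_{s,a}$,
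$$\|\varphi(s,a,s')-\varphi(s,a,\tilde s)\|=\max_{\theta\in\mathcal B}\log\frac{P_\theta(s'\mid s,a)}{P_\theta(\tilde s\mid s,a)}\le\Lambda_0.\tag{6}$$
Hence $\log P_\theta(s'\mid s,a)$ is $\Lambda$-Lipschitz in $\theta$. Moving $\theta_h^*$ to its nearest net point changes each distribution by at most $1-e^{-1/K}\le1/K$ in total variation.

We may therefore assume that $\theta_h^*\in\Theta$, with error $\epsilon'=\min\{1,\epsilon+1/K\}$. Call level $\ell$ *valid* if $\tau_\ell\ge\epsilon'$. Level $0$ is valid, and the largest valid level $\ell^*$ satisfies $\tau_{\ell^*}\le2\epsilon'$.

### C.1 Concentration of the confidence sets

**Lemma 3.** *There is an event $\mathcal G$ of probability at least $1-1/(KH)$ on which the following holds for all $k,h$ and all valid $\ell$. We have $\theta_h^*\in\mathcal C_{k,h}^\ell$, and every $\theta\in\mathcal C_{k,h}^\ell$ satisfies*
$$\sum_{j<k}\big(D_{z_h^j}(\theta,\theta_h^*)-2\tau_\ell\big)_+^2\le4\beta.$$

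*Proof.* Fix $h$, a valid $\ell$ and $\theta\in\Theta$. Condition on the history up to $z=z_h^j$. Write $D=D_z(\theta,\theta_h^*)$ and $\omega_j=(D-2\tau_\ell)_+$.

The means of $\chi$ under $P_\theta$ and $P_{\theta_h^*}$ differ by $2D$. Its mean under $P_h$ exceeds its mean under $P_{\theta_h^*}$ by at most $2\tau_\ell$. So the score $\psi^\ell(\theta,\theta_h^*;z,s_{h+1}^j)$ has conditional mean at most $\omega_j(2\tau_\ell-D)=-\omega_j^2$.

The score lies in an interval of length $2\omega_j$. By Hoeffding's lemma, $\exp\big(T^\ell_{k,h}(\theta,\theta_h^*)+\frac12\sum_{j<k}\omega_j^2\big)$ is a supermartingale in $k$. Ville's inequality and a union bound over $(h,\ell,\theta)$ show that, with the stated probability,
$$T^\ell_{k,h}(\theta,\theta_h^*)\le\beta-\tfrac12\sum_{j<k}\omega_j^2\qquad\text{for all }k,h,\theta\text{ and valid }\ell.$$
This gives $\theta_h^*\in\mathcal C^\ell_{k,h}$. The score is antisymmetric, so $\theta\in\mathcal C^\ell_{k,h}$ implies $T^\ell_{k,h}(\theta,\theta_h^*)\ge-\beta$. The second claim follows. ∎

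### C.2 Bound on prediction error

Fix $\theta^*\in\mathcal B$. The first lemma compares total variation with a seminorm of $\theta-\theta^*$.

**Lemma 4.** *Fix a pair $z$ and $\theta\in\mathcal B$. Write $p=P_{\theta^*}(\cdot\mid z)$, $q=P_\theta(\cdot\mid z)$ and $D=\mathrm{TV}(p,q)$. Define*
$$\bar\varphi=\varphi-\mathbb E_p\varphi,\qquad w=\bar\varphi^\top(\theta-\theta^*),\qquad W=\mathbb E_p|w|,\qquad E=\{s':w(s')>1\}.$$
*Then*
$$\mathrm{KL}(p\|q)\le2\Lambda D,\qquad W\le4\Lambda D,\qquad p(E)\le W/2,\qquad D\le W+q(E).$$

*Proof.* The function $\log(q/p)-w$ is constant. Taking its mean under $p$ shows that $\log(q/p)=w-\mathrm{KL}(p\|q)$. By (2) and Lemma 10, $\mathbb E_p|\log(q/p)|\le2\Lambda D$. This gives the first two claims.

Since $\mathbb E_pw=0$, we have $\mathbb E_pw_+=W/2$, which gives the third. Finally, $q\le pe^w$, and $(e^w-1)_+\le2w_+$ when $w\le1$. Thus $D=\sum(q-p)_+\le2\,\mathbb E_pw_++q(E)$. ∎

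The next lemma is the geometric step.

**Lemma 5.** *Let $I_1,\dots,I_G$ be nonempty finite families of vectors of norm at most $R$, with means $c_1,\dots,c_G$. Suppose that $\|v-2c\|\ge R+1$ whenever $1\le i<G$, $v\in I_{i+1}$ and $c\in\mathrm{conv}\{c_1,\dots,c_i\}$. Then $G\le16R^2+1$.*

*Proof.* Let $c$ be the point of least norm in $\mathrm{conv}\{c_1,\dots,c_i\}$, and put $a=(2R+1)/4$. Squaring the hypothesis and using $\|v\|\le R$ gives $c^\top(c-v)\ge a$ for all $v\in I_{i+1}$. Averaging gives $c^\top(c-c_{i+1})\ge a$.

Also $\|c_{i+1}-c\|\le4a$. For $t=1/(16a)\le1/4$, it follows that
$$\|c+t(c_{i+1}-c)\|^2\le\|c\|^2-2ta+16t^2a^2=\|c\|^2-\tfrac1{16}.$$
The least squared norm starts at no more than $R^2$ and falls by at least $1/16$ with each new family. ∎

**Lemma 6 (Prediction error).** *Let $n\le K$ and $\tau\ge0$. Let $z_1,\dots,z_n$ be pairs and $\theta_1,\dots,\theta_n\in\mathcal B$. Write $D_j(\theta)=D_{z_j}(\theta,\theta^*)$, and suppose that*
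$$\sum_{j<t}\big(D_j(\theta_t)-2\tau\big)_+^2\le4\beta\qquad\text{for all }t\le n.\tag{7}$$
*Then*
$$\sum_{t=1}^n\big(D_t(\theta_t)-F(2\tau)\big)_+\le\mathcal R:=\sum_{i=1}^KF\Big(46\sqrt{\Lambda^3\beta/i}\Big)=\tilde O\big(d\sqrt K+\kappa^{-1}d^2\big).$$

*Proof.* We first show that
$$\min_{t\le n}D_t(\theta_t)\le F(\bar\tau),\qquad\bar\tau:=\tau+23\sqrt{\Lambda^3\beta/n}.\tag{8}$$
Put $y=17\Lambda\sqrt{d\iota}\,\bar\tau$, so that $F(\bar\tau)=y+34y^2/\kappa$. We may assume $y\le1$, since otherwise (8) is trivial. In particular $n\ge529\Lambda^3$. By (7) and Minkowski's inequality,
$$\Big(\sum_{j\in I}D_j(\theta_t)^2\Big)^{1/2}\le2\tau\sqrt{|I|}+2\sqrt\beta\qquad\text{for every }I\subseteq[t-1].\tag{9}$$
Let $p_t,q_t,\bar\varphi_t,w_t,W_t,E_t$ be the objects of Lemma 4 for $(z_t,\theta_t)$.

*Step 1: at least half of the indices have $W_t\le y$.* Define
$$f_t=\mathbb E_{p_t}[\mathrm{sign}(w_t)\bar\varphi_t],\qquad A_t=\Lambda^2I+\sum_{j<t}f_jf_j^\top.$$
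Then $\|f_t\|\le\Lambda$ by (6), and $f_t^\top(\theta_t-\theta^*)=W_t$. Lemma 4 applied to $(z_j,\theta_t)$ gives $|f_j^\top(\theta_t-\theta^*)|\le4\Lambda D_j(\theta_t)$. Using (9) and $n\bar\tau^2\ge1$, we get
$$\|\theta_t-\theta^*\|_{A_t}^2\le4\Lambda^2+64\Lambda^2n\bar\tau^2\le68\Lambda^2n\bar\tau^2.$$
Cauchy–Schwarz and Lemma 9 now give
$$\sum_tW_t^2\le136\,d\iota\Lambda^2n\bar\tau^2\le ny^2/2,$$
which proves the step.

Suppose that (8) fails. By Lemma 4, each of these indices then satisfies
$$p_t(E_t)\le y/2,\qquad q_t(E_t)>34y^2/\kappa.\tag{10}$$

*Step 2: a vector for each such index.* Let $\nu_t=q_t(\cdot\mid E_t)$, and define
$$v_t=\mathbb E_{\nu_t}\varphi(z_t,\cdot)-\mathbb E_{p_t}\varphi(z_t,\cdot),\qquad o_t=\mathrm{Ent}(p_t)-\mathrm{Ent}(\nu_t)\in[-\Lambda_0,\Lambda_0].$$
Cover this range by at most $2\Lambda$ unit intervals, starting from $-\Lambda_0$. Some interval $[o,o+1]$ contains $o_t$ for at least $n/(4\Lambda)$ of the indices. Keep only those indices, and put $R=\Lambda_0-o\le2\Lambda_0$.

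The normalizing constant of $P_\theta$ cancels in $v_t^\top\theta$. So for every $\theta\in\mathcal B$,
$$v_t^\top\theta=\mathbb E_{\nu_t}\log P_\theta(\cdot\mid z_t)+\mathrm{Ent}(p_t)+\mathrm{KL}\big(p_t\,\|\,P_\theta(\cdot\mid z_t)\big).\tag{11}$$
We draw three consequences.

First, by (2), the right side is at least $-\Lambda_0+\mathrm{Ent}(p_t)\ge-R$ on the whole unit ball. Hence $\|v_t\|\le R$.

Second, $\mathbb E_{\nu_t}\log q_t=\log q_t(E_t)-\mathrm{Ent}(\nu_t)$. Taking $\theta=\theta_t$ in (11) and using (10) gives
$$v_t^\top\theta_t\ge\log(34y^2/\kappa)+o.\tag{12}$$

Third, let $j<t$ be a kept index. Jensen's inequality gives
$$\mathbb E_{\nu_j}\log P_{\theta_t}(\cdot\mid z_j)\le\log P_{\theta_t}(E_j\mid z_j)-\mathrm{Ent}(\nu_j).$$
Combining this with (10), (11) and Lemma 4,
$$v_j^\top\theta_t\le\log\big(y/2+D_j(\theta_t)\big)+o+1+2\Lambda D_j(\theta_t).\tag{13}$$

*Step 3: a contradiction.* Let $G=\lceil64\Lambda^2\rceil\le65\Lambda^2$. From the kept indices, in increasing order, form $G$ consecutive blocks, each of size $\lfloor n/(4\Lambda G)\rfloor\ge n/(520\Lambda^3)$. Let $c_i$ be the mean of the vectors $v_j$ in block $i$.

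Suppose $t$ lies in a block after block $i$. By (9), the average of $D_j(\theta_t)$ over block $i$ is at most $2\bar\tau$. We also have $2\bar\tau\le y/2$ and $4\Lambda\bar\tau\le1/4$. Averaging (13) and using the concavity of the logarithm gives
$$c_i^\top\theta_t\le\log y+o+5/4.$$
The same bound holds for every convex combination $c$ of the means of blocks preceding that of $t$. Together with (12), this yields
$$\|v_t-2c\|\ge(v_t-2c)^\top\theta_t\ge\log34+\Lambda_0-o-5/2\ge R+1.$$
Lemma 5 gives $G\le64\Lambda_0^2+1<64\Lambda^2$, a contradiction. This proves (8).

*Step 4: sorting.* Condition (7) passes to subsequences. Apply (8) to the $i$ indices with the largest values of $D_t(\theta_t)$. The $i$-th largest value is then at most
$$F\Big(\tau+23\sqrt{\Lambda^3\beta/i}\Big)\le F(2\tau)+F\Big(46\sqrt{\Lambda^3\beta/i}\Big).$$
Summing over $i$ and using $\beta=\tilde O(d)$ proves the lemma. ∎

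### C.3 Bound on value error

**Lemma 7.** *Let $\boldsymbol\theta\in\mathcal B^H$ and $e_h(z)=\mathrm{TV}(P_h(\cdot\mid z),P_{\theta_h}(\cdot\mid z))$. For every policy $\pi$, initial state $s$ and $u>0$,*
$$|V^\pi(s)-V_{\boldsymbol\theta}^\pi(s)|\le\Gamma u+H\,\mathbb E^\pi\sum_{h=1}^H\big(e_h(s_h,a_h)-u\big)_+,$$
*where the expectation is under the true kernels.*

*Proof.* Define $P_h'=P_{\theta_h}+\min\{1,u/e_h\}(P_h-P_{\theta_h})$, with $P_h'=P_h$ where $e_h=0$. This kernel is within $(e_h-u)_+$ of $P_h$ and within $u$ of $P_{\theta_h}$ in total variation.

Let $\mathbb P,\mathbb P',\mathbb Q$ be the trajectory laws of $\pi$ under $P$, $P'$ and $\boldsymbol\theta$. Coupling one step at a time gives
$$\mathrm{TV}(\mathbb P,\mathbb P')\le\mathbb E^\pi\sum_h(e_h-u)_+,\qquad\mathrm{TV}(\mathbb P',\mathbb Q)\le Hu.$$
By (2), at every pair we also have
$$\mathrm{KL}(P_h'\|P_{\theta_h})\le\kappa^{-1}\|P_h'-P_{\theta_h}\|_2^2\le2u^2/\kappa.$$
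The chain rule and Pinsker's inequality give $\mathrm{TV}(\mathbb P',\mathbb Q)\le u\sqrt{H/\kappa}$. Since returns lie in $[0,H]$, the claim follows. ∎

### C.4 Proof of Theorem 2

Write $\boldsymbol\theta^*=(\theta_1^*,\dots,\theta_H^*)$. Lemma 7 with $u=\epsilon'$ shows that $|V^\pi-V_{\boldsymbol\theta^*}^\pi|\le\Gamma\epsilon'$ for every $\pi$. Let $n_\ell$ be the number of episodes that explore at level $\ell$. Since $\Delta_0\ge H$, we have $n_0=0$.

**Regret of surviving policies.** Work on $\mathcal G$, where the confidence sets of valid levels are nonempty. Fix an episode, and let $\pi^\circ$ be optimal for $\boldsymbol\theta^*$. At a valid level, $\underline V(\pi)\le V^\pi_{\boldsymbol\theta^*}\le\overline V(\pi)$ for all $\pi$, so $\pi^\circ$ is not eliminated.

If the episode passes a valid level $\ell$, then every $\pi\in\Pi_{\ell+1}$ satisfies
$$V^\pi_{\boldsymbol\theta^*}\ge\overline V(\pi)-4\Delta_\ell\ge\underline V(\pi^\circ)-4\Delta_\ell\ge V^{\pi^\circ}_{\boldsymbol\theta^*}-8\Delta_\ell.$$
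Its true regret is therefore at most $8\Delta_\ell+2\Gamma\epsilon'\le10\Delta_\ell$. The sets $\Pi_\ell$ are nested and $\Delta_{\ell-1}\le4\Delta_\ell$. Hence, on $\mathcal G$,
$$\mathrm{Regret}(K)\le10K\Delta_{\ell^*}+40\sum_{\ell=1}^{\ell^*}n_\ell\Delta_\ell.\tag{14}$$

**Number of exploring episodes.** Suppose that episode $k$ explores at a valid level $\ell$. Then some $\boldsymbol\theta^k\in\mathcal C_k^\ell$ satisfies
$$\big|V^{\pi^k}_{\boldsymbol\theta^k}-V^{\pi^k}\big|(s_1^k)>2\Delta_\ell.$$
Take the first such element in a fixed ordering, so that it is determined before the episode is played.

Apply Lemma 7 with $u=F(2\tau_\ell)+\tau_\ell\le\frac32F(2\tau_\ell)$. Since $e_h(z)\le D_z(\theta_h^k,\theta_h^*)+\tau_\ell$, we obtain
$$\frac{\Delta_\ell}2\le H\,\mathbb E\Big[\sum_h\big(D_{z_h^k}(\theta_h^k,\theta_h^*)-F(2\tau_\ell)\big)_+\ \Big|\ \text{history},\,s_1^k\Big].$$
Sum over these episodes and take expectations. On $\mathcal G$, Lemma 3 verifies (7) for each $h$, so Lemma 6 bounds the sum of the positive parts by $H\mathcal R$. Off $\mathcal G$, that sum is at most $KH$. Therefore
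$$\Delta_\ell\,\mathbb E\,n_\ell\le2H(H\mathcal R+1).$$

**Conclusion.** The complement of $\mathcal G$ contributes at most $1$ to the expected regret. By (14) and $\tau_{\ell^*}\le2\epsilon+2/K$,
$$\mathbb E\,\mathrm{Regret}(K)\le10K\Gamma F(4\epsilon+4/K)+80JH(H\mathcal R+1)+1.$$
The right side is $\tilde O\big(dH^2\sqrt K+\kappa^{-1}d^2H^2+K\Gamma(\sqrt d\,\epsilon+\kappa^{-1}d\epsilon^2)\big)$. The regret is also at most $HK$, which completes the proof. ∎

## D Detailed Analysis for Existing Algorithms (Theorem 3)

### D.1 The instance

Take $L_\varphi=1$ and $L_\theta=L$, and put $\varrho=\sqrt{2\log(4KM)}\ge1$. Two absorbing states $s_+$ and $s_-$ have zero features and pay $1$ and $0$ respectively.

A *risky action with feature $x$* pays zero and has reachable set $\{s_+,s_-\}$, with features $x$ and $0$. A *safe action* has reachable set $\{s_-\}$ and feature zero. The *null action* is the risky action with feature $1$ whose true probability of reaching $s_+$ is zero. There are three initial states:

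- At $s_A$, both actions are null.
- At $s_B$, a risky action has feature $1/L$ and reaches $s_+$ with probability $\mu(-1+1/L)$. A safe action pays $\mu(-1+1/(2L))$.
- At $s_C$, one action is null. A safe action pays $1/(600\varrho^2)$.

The parameter $\theta^*=1-L$ is exact except at the null action, where its error is $\mu(1-L)\le e\kappa_0\le4\kappa$. So Assumptions 1–4 hold.

### D.2 Behavior of the estimator

At stage one, both algorithms keep an estimate $\tilde\theta$ and a scalar Gram matrix $B$, initialized at $0$ and $\lambda$. Safe actions leave them unchanged. After $n$ null actions and no other risky action, their values are $(\tilde\theta_n,B_n)$, where the mirror descent update of Cho et al. reads
$$\tilde\theta_{n+1}=\max\Big\{-L,\ \tilde\theta_n-\frac{\eta\,\mu(\tilde\theta_n)}{B_n+\eta\,\mu'(\tilde\theta_n)}\Big\},\qquad B_{n+1}=B_n+\mu'(\tilde\theta_{n+1}).$$

The index of a safe action is its reward. With $\hat p=\mu(x\tilde\theta)$, the index of a risky action with feature $x$ is
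$$\hat p+\hat p(1-\hat p)\,Y\,\frac{x\beta_k}{\sqrt B}+\frac{6x^2\beta_k^2}B.\tag{15}$$
For `UCRL-MNL+`, $Y=4$. For `ORRL-MNL`, $Y$ is twice the range of $M$ fresh standard Gaussians, and the index is truncated at $2$. In both cases $Y\ge0$. With probability at least $1/2$, all $KM$ Gaussians have absolute value at most $\varrho$, and then $Y\le4\varrho$ in every episode.

**Lemma 8.** *We have $\tilde\theta_{K/4}=-L$, and $n\kappa\le B_n\le2K\kappa$ for all $n\le K$.*

*Proof.* On $[-L,0]$ we have $\mu'\ge\kappa$, with equality at $-L$. This gives the lower bound on $B_n$.

The sequence $\tilde\theta_n$ is nonincreasing, so $B_{n+1}-B_n\le\mu(\tilde\theta_n)$. As long as $\tilde\theta_{n+1}>-L$,
$$\tilde\theta_n-\tilde\theta_{n+1}\ge\eta\,\frac{B_{n+1}-B_n}{B_n+\eta}\ge\eta\log\frac{B_{n+1}+\eta}{B_n+\eta}.$$
Summing shows that $\tilde\theta_n>-L$ implies $B_n\le(\lambda+\eta)e^{L/\eta}<K\kappa/4$. Since $B_{K/4}\ge K\kappa/4$, we have $\tilde\theta_{K/4}=-L$. Once the estimate reaches $-L$, every increment of $B_n$ equals $\kappa$, which gives the upper bound. ∎

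### D.3 Proof of Theorem 3

**Case 1: $\beta_{K/2}^2\le K\kappa/(1600\varrho^2)$.** Start the first $K/4$ episodes at $s_A$ and the rest at $s_B$. By Lemma 8, at the first visit to $s_B$ we have $\tilde\theta=-L$ and $B\ge K\kappa/4$.

As long as these values are unchanged and $k\le K/2$, we have $\beta_k/\sqrt B\le1/(20\varrho)$. On the event that $Y\le4\varrho$ throughout, (15) bounds the risky index by $\mu(-1)+0.065/L$.

Since $\mu'\ge0.19$ on $[-1,0]$, the safe index is at least $\mu(-1)+0.095/L$. By induction, the safe action is played in all episodes $K/4<k\le K/2$. Each of them incurs regret at least $0.095/L$. The expected regret is therefore $\Omega(K/L)$.

**Case 2: $\beta_{K/2}^2>K\kappa/(1600\varrho^2)$.** Start every episode at $s_C$. For $k\ge K/2$, Lemma 8 and (15) show that the null action has index at least $3/(1600\varrho^2)$. This exceeds the safe index $1/(600\varrho^2)$. The null action is played in all these episodes, so the regret is at least $K/(1200\varrho^2)$.

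In both cases the expected regret is $\Omega(K/\log(KM/\kappa))$. ∎

## E Auxiliary Lemmas

**Lemma 9 (Elliptical potential; Abbasi-Yadkori et al., 2011, Lemma 11).** *If $f_1,\dots,f_n\in\mathbb R^d$ have norm at most $\Lambda$ and $A_t=\Lambda^2I+\sum_{j<t}f_jf_j^\top$, then $\sum_t\|f_t\|_{A_t^{-1}}^2\le2d\log(1+n/d)$.*

**Lemma 10.** *If distributions $p,q$ satisfy $|\log(q/p)|\le a$ everywhere, then $\mathbb E_p|\log(q/p)|\le2(1+a)\,\mathrm{TV}(p,q)$.*

*Proof.* Where $q\ge p$, we have $p\log(q/p)\le q-p$. Where $q<p$, put $t=\log(p/q)\le a$. The inequality $e^t\ge1+t$ gives $t\le(1+t)(1-e^{-t})$, so $pt\le(1+a)(p-q)$. Summing over all points proves the claim. ∎

## F Limitations

`TE-MNL` enumerates a net of parameters and a set of policies. It establishes the statistical limit, but it does not have the low computational cost of the algorithms of Cho et al., and attaining the same price efficiently remains open.

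Our tightness claim concerns the misspecification term. We do not claim that the two terms inherited from (1) are optimal. The matching bounds differ by powers of $\log K$, $\log H$ and $\log(1/\kappa)$, and the lower bound requires $d\ge1+\log^2(1/\kappa)\log(KH)$. In smaller dimension, or under a multiplicative notion of model error, the price may be lower.
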